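# Cross-Graph Pursuit with Tie-Broken Distance Features: A Polynomial–Exponential Dichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned policies for pursuit-evasion games (PEGs) have been observed to transfer to unseen graphs when each node is described by its distances to the agents. This paper determines the minor-closed graph classes on which such features can guarantee capture in no-exit PEGs. We assume that ties among shortest paths are broken by fixed routes that are marked in the features. This is automatic when shortest paths are unique.

If the class excludes an apex graph, as the planar graphs do, then one memoryless randomized policy lets a constant team capture every evader in polynomial expected time on every connected graph of the class. The policy is a finite table that is told the node number $n$. It observes the evader only through its distance to one stationary pursuer. On every other minor-closed class, any fixed team using bounded-depth message passing over these features needs expected time $2^{\Omega(n)}$, on graphs where four unrestricted pursuers win. Finally, also computing the features around three groups of pursuers, treated as obstacles, restores the polynomial guarantee on every proper minor-closed class. The positive results concern the existence of policies, not their training, and the constants are large.

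## 1 Introduction

Graph-based pursuit-evasion games (PEGs) are EXPTIME-complete to solve [1, 2], and a tabular solution becomes useless when the map changes. Recent work therefore seeks policies that generalize. Grasper [3] generalizes over initial conditions. Equilibrium Policy Generalization (EPG) of Lu et al. [4] generalizes over graphs. It gives each node its shortest path distances to the agents and processes them with six masked attention layers. Trained on synthetic maps, the resulting policy often succeeds on unseen city maps. R2PS [5] carries this approach to partial observability.

Two questions are left open by this evidence. First, no policy of this kind has a capture guarantee, even on planar graphs. Three pursuers suffice on planar graphs [6], and a bounded number suffice on every proper minor-closed class [7]. However, those strategies use the map and recompute paths in a shrinking subgraph. The simplest distance-based rule, always stepping toward the evader, needs unboundedly many pursuers even on outerplanar graphs [8]. Second, when a learned policy fails, it is unclear whether the training or the representation is at fault. We thus ask:

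*On which graph classes do distance features support one pursuit policy that works on every graph of the class?*

We answer this for no-exit PEGs on minor-closed classes, with ties among shortest paths broken by marked routes:

- **A zero-shot guarantee.** On every class that excludes an apex graph as a minor, one memoryless finite-table policy with a constant team captures in polynomial expected time. It is told the node number but has no map, embedding or node identifiers (Theorem 1).

- **A matching impossibility.** On graphs that become planar after deleting one node, every fixed team with a bounded-depth policy needs exponential time. This holds for any width and any training, including training on the test graph (Theorem 2).

- **A repair.** If the features are also computed with three groups of pursuers treated as obstacles, the guarantee extends to every proper minor-closed class. These are all the minor-closed classes on which any bounded team can win (Theorem 3).

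## 2 Preliminaries

### 2.1 Graph-Based Pursuit-Evasion Game

**Game.** Let $G$ be a connected undirected graph with $n\ge2$ nodes and distance $d$. In each step, $m$ pursuers and one evader each stay or move to a neighbor. Agents may share nodes. The evader is *captured* when, initially or after a step, some pursuer is within distance one of it.

**Order of decisions.** As in [4], the joint action is sampled sequentially. Pursuer $l$ knows its index. It sees the new positions of pursuers $1,\dots,l-1$ and the old positions of all other agents. Our upper bounds allow the evader to see the whole history, including the pursuers' current move. The evader in our lower bound does not see the current move.

**Graph classes.** A minor-closed class is *proper* if it is not the class of all graphs. An *apex graph* is a graph that can be made planar by deleting at most one node.

### 2.2 Features and Policies

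**Tie-broken distance features.** For each node $u$, fix an arbitrary breadth-first search (BFS) tree rooted at $u$. The *route* $P(u,v)$ is the path from $u$ to $v$ in that tree. The feature $x(v)$ of a node consists of

- its distances to the $m+1$ agents, as in [4], and
- a *route bit* for each ordered pair of agents $(a,b)$, recording whether $v\in P(a,b)$.

When shortest paths are unique, the route bit only says whether $d(a,v)+d(v,b)=d(a,b)$, so it adds no information. All our results hold for every choice of the trees.

**Depth-$L$ policies.** Define colors by $\chi_0(v)=x(v)$ and
$$\chi_{t+1}(v)=\big(\chi_t(v),\ \{\!\{\chi_t(u):u\text{ adjacent to }v\}\!\}\big).$$
A policy has *depth $L$* if, given the past, it assigns equal probability to any two neighbors of the acting pursuer that have the same color $\chi_L$. It may otherwise depend arbitrarily on the graph and the history.

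This is the usual limitation of message passing [9, 10]. Suppose each layer updates a node from its own embedding, the multiset of its neighbors' embeddings, and data shared by all nodes. Then nodes with equal $\chi_L$ have equal embeddings after $L$ layers. In particular, the network of [4], with its global decoder and sampled pointer output, is a depth-6 policy for all weights.

**Table policies.** A *test* compares two distances, compares a distance with $0$, $1$ or $\infty$, or reads a route bit. A *table policy* is a finite table that does not depend on the graph. It selects an instruction from

- the index of the acting pursuer,
- tests on the features of the agents' own nodes, and
- coins of bias $1/2$ or $n^{-c}$, for finitely many constants $c$.

The instruction is either to stay or to move to a uniformly random neighbor that passes specified tests (staying if there is none). A table policy is memoryless and has depth $0$. It uses $n$ only for its coins.

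### 2.3 Route Separators

Given a rooted spanning tree and a collection $B$ of nodes, let $S(B)$ be the union of the tree paths from the root to the nodes of $B$. We set $S(\emptyset)=\emptyset$.

Call $G$ *$h$-separable* if, for every BFS tree and every multiset $A$ of nodes, there is a set $B$ of at most $h$ nodes such that each component of $G-S(B)$ contains at most half of $A$.

**Proposition 1 (Route separators).** *Connected graphs of Euler genus at most $g$ are $(2g+3)$-separable. For every apex graph $H$, there is an $h$ such that all connected $H$-minor-free graphs are $h$-separable.*

Such separators are known. They go back to Lipton and Tarjan [11] and Eppstein [12]; for apex-minor-free graphs, see Dujmović, Morin and Wood [13] and Le [14]. Appendix A.3 gives a proof along the lines of [13], because Theorem 3 needs an intermediate step of it.

## 3 Cross-Graph Pursuit with Distance Features

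Section 3.1 constructs the policy. Section 3.2 proves the limitation and states the dichotomy. Section 3.3 removes the limitation by changing the features.

### 3.1 One Policy for All Separable Graphs

**Theorem 1 (Zero-shot capture).** *For every $h\ge1$, there is a table policy over tie-broken distance features, with $O(h)$ pursuers, that has the following property. On every connected $h$-separable graph, from every initial state and against every evader, the expected capture time is $n^{O(h)}$. The policy uses the evader's position only through its distance to pursuer 1, who never moves.*

Call pursuer 1 the *beacon* $o$, and define $S(\cdot)$ by its BFS tree. The team contains $3h+3$ pairs, each consisting of an *anchor* and a *guard*. A stationary anchor $a$ marks the route $P(o,a)$ in the features. Its guard follows the evader's distance from $o$ along that route, as in [6]. After at most $n$ steps the guard is *posted*, meaning that the evader cannot touch the route without being captured.

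Let $A$ be the anchors whose guards are posted. A further pursuer, the *witness* $y$, represents the team's guess of where the evader is. The *territory* $C$ is the component of $G-S(A)$ that contains $y$.

**Algorithm 1: Pursuit by random route separators**

1. Release all anchors and guards, and set $A\gets\emptyset$.
2. Move $h+1$ unused anchors to random nodes $B=(b_0,\dots,b_h)$.
3. If $b_0\notin C$, or some component of $G-S(B)$ contains more than $h+1$ anchors of $A$, go to line 2.
4. Post the guards of $B$.
5. Move $y$ to a random node of $C$.
6. If $y\in S(B)$, go to line 1.
7. Replace $A$ by $B$ together with those anchors of $A$ that lie in the component of $G-S(B)$ containing $y$. Release the other pairs and go to line 2.

Random nodes are drawn with probability proportional to degree. Sampling and connectivity tests are carried out by random walks [15]. Line 7 keeps the team bounded, by the device used in approximating treewidth [16]. The program's finite memory is stored in the positions of additional pursuers, in the spirit of pebble automata [17].

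The team never learns on which side of a new separator the evader lies. It has to guess, up to $n$ times in a row, against an evader that sees every guess. Two choices make this affordable. Each guess is made after the guards are posted, when the evader can no longer change sides. Each guess is also proportional to volume, so the success probabilities telescope to at least $n^{-2}$. Size-weighted guessing was used by Isler, Kannan and Khanna [18] for trees and simple polygons with a known map. The proof of Theorem 1 is in Appendix A.1.

### 3.2 One Extra Node Defeats Bounded Depth

**Theorem 2 (Exponential lower bound).** *For all $m,k\ge1$ and $L\ge0$, there is a connected apex graph with $n=\Theta(m^4(L+2)^2k)$ nodes such that:*

1. *Four unrestricted pursuers capture with certainty from every state.*
2. *For every initial placement of $m$ pursuers, the evader has a starting node and a deterministic strategy with the following guarantee. Against any depth-$L$ policy over tie-broken distance features, it is captured within $T$ steps with probability at most $4mT\,2^{-k}$.*

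For fixed $m$ and $L$, the expected capture time is therefore $2^{\Omega(n)}$. It remains $2^{\Omega(n^{1/7})}$ when $m$ and $L$ are of order $n^{1/7}$. A policy may ignore the route bits, so the bound also covers the unmodified network of [4].

The graph is a subdivided grid whose junctions are joined to a hub by long spokes. It is known that a hub can destroy shortest path separators [19]. Here we must defeat all policies, including those that use the hub as a shortcut. We choose the spoke length so that distances reveal the way to the evader's next junction only when it is too late to get there first. Short dead ends make unguided movement slow. The proof is in Appendix A.2.

**Corollary 1 (Dichotomy).** *For a minor-closed class $\mathcal C$ and tie-broken distance features, the following are equivalent. Capture times are worst-case over initial states and evaders.*

1. *Some apex graph is not in $\mathcal C$.*
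2. *One table policy with a fixed team has polynomial expected capture time on all connected graphs in $\mathcal C$.*
3. *For some fixed $m$ and $L$, the connected graphs in $\mathcal C$ admit depth-$L$ policies with $m$ pursuers and expected capture time $2^{o(n)}$.*

*Proof.* Proposition 1 and Theorem 1 give $1\Rightarrow2$. Table policies have depth $0$, so $2\Rightarrow3$. Theorem 2 gives $3\Rightarrow1$. ∎

### 3.3 Obstacle-Aware Features

For a group of pursuers occupying a node set $Z$, its *obstacle-aware features* are the distances and route bits computed in $G-Z$. A distance is $\infty$ if an endpoint lies in $Z$ or no path exists. BFS trees are fixed arbitrarily for each $Z$ and each root. These features cost one more BFS per agent.

**Theorem 3 (All proper minor-closed classes).** *Let $\mathcal C$ be a proper minor-closed class. Supplement the tie-broken distance features with the obstacle-aware features of three fixed groups of pursuers. Then one table policy with a fixed team has polynomial expected capture time on every connected graph in $\mathcal C$, from every initial state and against every evader.*

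One group guesses the hubs and stands on them, which removes them from the features. Algorithm 1 then either captures the evader or drives it behind a small node cut. The other two groups take turns holding these cuts, so that progress is never lost. The proof is in Appendix A.4.

Properness is necessary: on general graphs, no bounded team can force its way to within distance one of the evader [20].

## 4 Consequences for Cross-Graph Policies

**Road networks.** Planar maps have $h=3$, so Algorithm 1 uses twelve anchor–guard pairs. A map with $c$ overpasses has Euler genus at most $c$, so $O(c+1)$ pursuers suffice at any map size.

**Changing maps.** The policies are memoryless and work from every state. Suppose the map changes but stays connected and in the class. By Markov's inequality, any unchanged period of twice the time bound yields capture with probability at least $1/2$.

**Partial observation.** Theorem 1 needs a single range reading of the evader per step, although the pursuers must still sense one another. By comparison, no bounded number of distance probes per step can locate an evader with certainty on all planar graphs [21].

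## 5 Conclusion

With tie-broken distance features, a fixed team has a polynomial-time cross-graph pursuit policy on a minor-closed class exactly when the class excludes an apex graph. On one side of this boundary, a finite table suffices. On the other, no bounded-depth policy beats exponential time. Obstacle-aware features remove the boundary for all proper minor-closed classes.

The positive results have three limitations. The teams and the polynomial exponents are large. We do not show that training finds these policies, or that the particular layers of [4] represent them. Finally, route bits are used when shortest paths are not unique. Whether plain distances suffice on all planar graphs remains open. The lower bound does not cover inputs that contain node identifiers or coordinates.

## References

[1] A. Goldstein and E. Reingold. The complexity of pursuit on a graph. *Theoret. Comput. Sci.*, 1995.

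[2] W. Kinnersley. Cops and Robbers is EXPTIME-complete. *J. Combin. Theory B*, 2015.

[3] P. Li et al. Grasper: A generalist pursuer for pursuit-evasion problems. *AAMAS*, 2024.

[4] R. Lu et al. Equilibrium Policy Generalization: A reinforcement learning framework for cross-graph zero-shot generalization in pursuit-evasion games. *NeurIPS*, 2025.

[5] R. Lu, R. Shi, Y. Zhu and D. Zhao. R2PS: Worst-case robust real-time pursuit strategies under partial observability. arXiv:2511.17367.

[6] M. Aigner and M. Fromme. A game of cops and robbers. *Discrete Appl. Math.*, 1984.

[7] T. Andreae. On a pursuit game played on graphs for which a minor is excluded. *J. Combin. Theory B*, 1986.

[8] P. Bose, J.-L. De Carufel and T. Shermer. Pursuit-evasion in graphs: Zombies, lazy zombies and a survivor. *ISAAC*, 2022.

[9] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

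[10] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[11] R. Lipton and R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.

[12] D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica*, 2000.

[13] V. Dujmović, P. Morin and D. Wood. Layered separators in minor-closed graph classes with applications. *J. Combin. Theory B*, 2017.

[14] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.

[15] R. Aleliunas, R. Karp, R. Lipton, L. Lovász and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*, 1979.

[16] N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory B*, 1995.

[17] S. Cook and C. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.*, 1980.

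[18] V. Isler, S. Kannan and S. Khanna. Randomized pursuit-evasion in a polygonal environment. *IEEE Trans. Robotics*, 2005.

[19] I. Abraham and C. Gavoille. Object location using path separators. *PODC*, 2006.

[20] A. Bonato, E. Chiniforooshan and P. Prałat. Cops and Robbers from a distance. *Theoret. Comput. Sci.*, 2010.

[21] B. Bosek et al. Localization game on geometric and planar graphs. arXiv:1709.05904.

[22] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[23] N. Robertson and P. Seymour. Graph minors XVI: Excluding a non-planar graph. *J. Combin. Theory B*, 2003.

[24] Z. Dvořák and R. Thomas. List-coloring apex-minor-free graphs. arXiv:1401.1399.

## A Omitted Proofs

### A.1 Proof of Theorem 1

We first implement Algorithm 1 with a controller that has $2^{O(h)}$ internal states, and then remove this memory. The *workers* are the anchors, the guards, the witness, a *scout* and a *probe*. A worker can *join* a stationary pursuer within $n$ steps by moving to closer neighbors. In each step, at most one worker moves besides the active guards. For the analysis, we let play continue after capture.

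**Guards.** Let $a$ be a stationary anchor, let $e_t$ be the evader's position at time $t$, and put
$$\ell_t=\min\{d(o,e_t),\,d(o,a)\}.$$
Note that $|\ell_{t+1}-\ell_t|\le1$. The guard joins $o$ and then stays on $P(o,a)$. It changes its distance $j_t$ from $o$ by
$$j_{t+1}=j_t+\operatorname{sign}(\ell_t-j_t).$$
The route bit and the distance to $o$ identify the required neighbor.

Declare the guard posted at the first time that $j_t\ge\ell_t$. Until then $j_t$ increases, so this takes at most $n$ steps. At that time, either $j_t=\ell_t=0$ or $j_t\le\ell_{t-1}\le\ell_t+1$. Hence $|j_t-\ell_t|\le1$. This gives $j_{t+1}=\ell_t$, so the inequality persists. If $e_t\in P(o,a)$, then $e_t$ is the node of the route at distance $\ell_t$ from $o$, and the evader is captured.

**Walks.** Let $U$ be a set of anchors, and let $w$ be a worker outside $S(U)$. A *walk of $w$ avoiding $S(U)$* first brings the probe to $w$ and then repeats the following iteration.

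- With probability $n^{-c}$, stop.
- Otherwise, with probability $1/2$, do nothing.
- Otherwise, move the probe to a uniformly random neighbor. If the route bits show that it is in $S(U)$, it returns. If not, $w$ joins it.

This is a lazy reversible chain on the component of $w$ in $G-S(U)$. Its stationary law is proportional to $\deg_G$. Its hitting times are at most $2n^3$ by the commute time identity, so its mixing time is $O(n^3)$ [22, Chapter 10].

The number of iterations is independent of the trajectory. It is less than $n^{c/2}$ with probability at most $n^{-c/2}$. Put $\eta=2n^{-c/2}$. For every sufficiently large even $c$ and all $n\ge2$, it follows that:

- the endpoint is within total variation distance $\eta$ of the stationary law;
- any given node of the component is missed with probability at most $\eta$.

Line 2 uses walks avoiding nothing, and line 5 uses a walk avoiding $S(A)$. To test whether two workers share a component of $G-S(U)$, first check that both are outside $S(U)$. Then the scout joins one of them, walks avoiding $S(U)$, and records whether it meets the other. Lines 3 and 7 need $O(h^2)$ such tests and $O(h)$ bits of memory.

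**The ideal run.** A *run* starts at line 1 and ends on returning to it. In the *ideal run*, we correct every wrong test answer. We also correct the endpoint of every sampling walk, by an optimal coupling, so that it is exactly stationary given the past at the start of that walk. Each walk needs a correction with conditional probability at most $\eta$.

Lines 3 and 7 maintain $|A|\le2h+2$, so enough unused anchors are always available.

Line 7 does not enlarge the territory. Indeed, let $K$ be the component of $G-S(B)$ containing $y$, and let $a$ be a discarded anchor. Since $S(B)$ is closed under taking ancestors, $P(o,a)\setminus S(B)$ is empty or is a path ending at $a$. As $a\notin K$, this path misses $K$. The new territory is therefore the component of $C-S(B)$ containing $y$. It omits $b_0$, so a run passes line 3 at most $n$ times.

By $h$-separability, some choice of $b_1,\dots,b_h$ leaves at most $h+1$ anchors of $A$ in each component. Together with any $b_0\in C$, it passes line 3. Every node has stationary probability at least $n^{-2}$, so each trial passes with probability at least $n^{-2(h+1)}$. The ideal run thus uses at most $M=O(h^2)n^{2h+3}$ walks in expectation.

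Write $\operatorname{vol}(C)=\sum_{v\in C}\deg_G(v)$.

**Lemma 1.** *Suppose the ideal run is at line 2 and the evader is in $C$. Then it is captured by the end of the run with conditional probability at least $1/\operatorname{vol}(C)$.*

*Proof.* Use induction on $|C|$. The evader cannot leave $C$ without being captured, and line 4 is almost surely completed. If it is still free at that time, it lies in a component $C'$ of $C-S(B)$, and $|C'|<|C|$. It cannot leave $C'$ while the guards of $A$ and $B$ are posted.

The set $C'$ is determined before line 5 starts. So line 5 puts $y$ in $C'$ with probability $\operatorname{vol}(C')/\operatorname{vol}(C)$, and then $C'$ becomes the territory. By induction, the capture probability is at least
$$\frac{\operatorname{vol}(C')}{\operatorname{vol}(C)}\cdot\frac1{\operatorname{vol}(C')}=\frac1{\operatorname{vol}(C)}.\qquad∎$$

At the start of a run, $C$ is the whole graph. Hence the ideal run captures with probability at least $n^{-2}$.

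**The real run.** Choose $c=O(h)$ with $M\eta\le n^{-2}/4$. Then some correction is needed with probability at most $n^{-2}/4$. The ideal run has expected duration $n^{O(h)}$ against every evader. By Markov's inequality, it lasts longer than some $T_1=n^{O(h)}$ with probability at most $n^{-2}/4$.

The controller may start in an arbitrary state. We therefore *reset* it to line 1 in every step with probability $\rho=n^{-c'}$, where $c'=O(h)$ satisfies $\rho T_1\le n^{-2}/4$. Line 1 makes no assumption about the workers' positions.

Subtracting the three failure probabilities, a reset is followed by capture within $T_1$ steps with probability at least $n^{-2}/4$. A reset occurs within $1/\rho$ steps with probability at least $1/2$. So each block of $1/\rho+T_1$ steps contains a capture with conditional probability at least $n^{-2}/8$. The expected capture time is $n^{O(h)}$.

**Removing the memory.** A *flag* is a pursuer that stores $0$ by standing at $o$ and $1$ by standing next to $o$. It can write either value in one step. A flag farther away moves toward $o$, so all flags are valid after at most $n$ steps.

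Use three coin flags and two banks of $O(h)$ flags. After the beacon, the pursuers act in this order:

1. The coin flags write fresh bits of bias $1/2$, $n^{-c}$ and $\rho$.
2. The first bank writes the next controller state. This is a function of the second bank, the coin flags, and tests on the workers and the evader, none of whom has moved yet. An unused code is treated as a reset.
3. The second bank copies the first.
4. The workers execute the instructions of the new state.

This is a table policy with $O(h)$ pursuers, and it simulates the controller once the flags are valid. The evader enters only through $\ell_t$. ∎

### A.2 Proof of Theorem 2

**The graph.** Put
$$s=L+2,\qquad \lambda=ks,\qquad r=2m+2,\qquad N=m+250rms.$$
Take an $r\times r$ grid, and call its nodes *junctions*. Replace each edge by a *corridor*, a path of length $20\lambda$. Join a new node $z$ to each junction by a *spoke*, a path of length $15\lambda$.

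A *gate* is an inner node of a corridor or spoke whose distance along it from either end is a multiple of $s$. Attach $N$ *decoys* to each gate. A decoy is a pendant path of $L+1$ new nodes.

There are $\Theta(r^2k)$ gates, so $n=\Theta(m^4s^2k)$. The graph $G-z$ is connected and planar. One pursuer can stand on $z$ while three play the Aigner–Fromme strategy [6] in $G-z$. That strategy wins with the pursuers moving first, and its capturing move starts next to the evader. This proves part 1.

**Depth.** Fix a junction $w$. Its *arms* are its corridors and its spoke. Its *star* consists of $w$, the inner nodes of its arms, and their decoys. Every node lies in at most two stars.

The *depth* of an inner node of an arm is its distance along the arm from the end other than $w$. A decoy counts as part of its arm, and its nodes have the depth of their gate. Nodes outside the star have depth $0$.

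**Lemma 2.** *Let the acting pursuer stand at a gate $u_0$ of depth $\delta\le\lambda$ on an arm of $w$. Suppose no agent is at $w$ or deeper in that arm. Suppose also that all agents have depth at most $3\lambda$ if the arm is a corridor, and at most $8\lambda$ if it is the spoke. Then the pursuer steps toward $w$ with probability at most $p=1/(250rms)$.*

*Proof.* First, an agent $a$ of depth $\delta'$ satisfies
$$d(w,a)-d(z,a)\ge5\lambda-2\delta'.\tag{1}$$
If $a$ is outside the star, a shortest path from $w$ to $a$ begins with a whole arm. If this is the spoke, the left side is $15\lambda$. If it is a corridor ending at $v$, then
$$d(w,a)=20\lambda+d(v,a)\ge5\lambda+d(z,a).$$
The left side of (1) changes by at most $2$ along an edge, and it does not change on entering or following a decoy. This gives (1) inside the star.

Let $u_1,\dots,u_{L+1}$ be the next nodes from $u_0$ toward $w$. They have degree two. Put $(\alpha,\beta)=(20\lambda,15\lambda)$ for a corridor and $(\alpha,\beta)=(15\lambda,0)$ for the spoke. A path from $u_i$ to an agent $a$ that avoids $u_0$ must pass through $w$. Its length is thus at least $\alpha-\delta-i+d(w,a)$. On the other hand,
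$$i+d(u_0,a)\le i+\delta+\beta+d(z,a).$$
By (1), the first bound exceeds the second by at least
$$\alpha-\beta+5\lambda-2(\delta+\delta'+i).$$
This is nonnegative in both cases, since $\delta\le\lambda$ and $i\le\lambda$. Therefore $d(u_i,a)=i+d(u_0,a)$ for every agent $a$. In particular, $u_i$ lies on no shortest path between two agents, so its route bits vanish.

At least $N-m$ decoys at $u_0$ contain no agent. If $u'_1,\dots,u'_{L+1}$ is one of them, then $x(u'_i)=x(u_i)$ for all $i$. Induction on $t$ gives $\chi_t(u'_i)=\chi_t(u_i)$ for $1\le i\le L+1-t$. So $u_1$ shares its color $\chi_L$ with at least $N-m$ other neighbors of $u_0$. ∎

**The evader.** A *line* is a row or a column. It is *clear* if no pursuer is in the star of any of its junctions. At every time, at least $r-2m=2$ rows and two columns are clear.

The evader chooses a clear row, starts at one of its junctions, and moves in straight *legs* without waiting. At the start of a leg along a row, it chooses a currently clear column other than its own and walks to it. There it starts a leg along that column, choosing a currently clear row other than its own, and so on. Each leg ends within $40r\lambda$ steps of the choice of the line along which it runs.

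**Watched arms.** When a line is chosen, we start to *watch* the arms of every junction $w$ on it, except the junction where the leg along that line will start. At this time the star of $w$ contains no agent. Until that leg ends, the evader enters this star only by walking straight to $w$ from a neighboring junction $v$.

If it does so, leaving $v$ at time $t_1$, we watch

- the corridor $vw$ through time $t_1$,
- the other corridors of $w$ through time $t_1+3\lambda$, and
- the spoke of $w$ through time $t_1+8\lambda$.

Otherwise we watch all arms of $w$ until the leg ends. A *breach* occurs when a pursuer exceeds depth $\lambda$ in a watched arm. Stop the process at the first breach.

**No capture occurs before a breach.** We use induction over the corridors traversed. The hypothesis is that, when the evader is about to leave $v$ for $w$ at time $t_1$, every pursuer is at distance at least two from $v$ and none is inside the corridor $vw$. This holds initially because the first row is clear.

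At time $t_1+j$, for $0\le j\le20\lambda$, the evader has advanced $j$ steps. Depth grows by at most one per step. Without a breach, the pursuers' depths in the star of $w$ are therefore bounded as follows.

| Arm | Largest possible depth |
|---|---|
| the corridor $vw$ | $j-2$ |
| another corridor | $\max\{\lambda,\ j-2\lambda\}$ |
| the spoke | $\max\{\lambda,\ j-7\lambda\}$ |

Pursuers coming through $v$ thus stay at least two behind the evader. Pursuers in the other arms stay at least $2\lambda$ from $w$ along their arm. So the evader reaches $w$ safely.

Its next corridor $ww'$ is one of these other arms. A pursuer inside it would have depth at least $2\lambda$ with respect to $w'$, while the arm is still watched for $w'$. That would be a breach, so the induction continues.

**Breaches are rare.** Fix a chosen line and a watched junction $w$ on it. For $1\le i\le k$, the *$i$-th record* is the first move of a pursuer past a gate of depth $is$ in a watched arm of $w$. Records occur in order, and a breach at $w$ requires all $k$.

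A move that could set the next record starts at a gate with no deeper agent in its arm. Before $t_1$, or throughout the watch if the evader does not come, all agents have depth at most $\lambda$. After $t_1$, the table shows that all agents have depth at most $3\lambda$ while corridors are watched, and at most $8\lambda$ while the spoke is watched. This also holds partway through a sequential joint move. By Lemma 2, each pursuer move sets a record with conditional probability at most $p$.

The watch covers at most $Q=40r\lambda m$ pursuer moves. Hence a breach at $w$ has probability at most
$$\binom Qk p^k\le\Big(\frac{eQp}{k}\Big)^k=\Big(\frac{40e}{250}\Big)^k<2^{-k}.$$
The first $T$ steps use at most $T$ legs, and each line has $r\le4m$ junctions. A union bound proves part 2. ∎

### A.3 Proof of Proposition 1

We use two standard facts about tree decompositions. Every clique lies in a bag. Also, for every multiset $A$, there is a *central* bag whose deletion leaves at most half of $A$ in each component. The *torso* of a bag is its induced subgraph, with its intersection with each adjacent bag made into a clique. A *root path* is a tree path starting at the root.

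**Lemma 3.** *Let $F$ be a rooted spanning tree of a graph of Euler genus at most $g$. The graph has a tree decomposition in which every bag is a union of at most $2g+3$ root paths of $F$.*

*Proof.* Take a cellular embedding of Euler genus at most $g$. Add edges, allowing loops and parallel edges, until every face has at most three corners. Choose a spanning tree $F^*$ of the dual that uses no edge dual to an edge of $F$. By Euler's formula, at most $g$ edges belong to neither tree. Let $Y$ be the union of the root paths of their ends.

The bag of a face consists of $Y$ and the root paths of its corners. Every edge lies in a bag. The root and the nodes of $Y$ lie in all bags.

Any other node $v$ lies in the bags of the faces that touch its subtree $F_v$. Walking once around $F_v$ visits all these faces. Every edge crossed on this walk is dual to an edge of $F^*$, except the parent edge of $v$, which is crossed once. So these faces are connected in $F^*$. ∎

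Taking a central bag proves the first claim of Proposition 1.

**The structure theorem.** A graph $J$ is *$\kappa$-almost embeddable* if it has a set $X_0$ of at most $\kappa$ *apices* such that $J-X_0$ is the union of

- a graph $J_0$ embedded in a surface of Euler genus at most $\kappa$, and
- at most $\kappa$ pairwise disjoint *vortices*.

Each vortex meets $J_0$ in its *boundary nodes* $x_1,\dots,x_t$. These lie in this order on the boundary of a closed disk that otherwise misses $J_0$, and the disks are disjoint. The vortex has a path decomposition $(D_1,\dots,D_t)$ with $x_i\in D_i$ and $|D_i|\le\kappa$. The graph is *strongly* $\kappa$-almost embeddable if, in addition, every neighbor of an apex is an apex or lies in a vortex.

For every graph $H$, there is a $\kappa$ such that every $H$-minor-free graph has a tree decomposition with $\kappa$-almost embeddable torsos, in which adjacent bags share at most $\kappa$ nodes [23]. If $H$ is an apex graph, the torsos can be taken to be strongly $\kappa$-almost embeddable [24, Theorem 12].

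**Lemma 4.** *Let $\Gamma$ be a bag of a tree decomposition of $G$, with $\kappa$-almost embeddable torso $J$. Let $G'$ be a connected induced subgraph of $G$ with a rooted spanning tree $T$, and let $\Gamma'=\Gamma\cap V(G')$ be nonempty. Suppose that $J$ is strongly $\kappa$-almost embeddable, or that $\Gamma'$ contains no apex. Then $J[\Gamma']$ has a tree decomposition in which every bag is covered by $O(\kappa^2)$ root paths of $T$.*

*Proof.* In the second case, delete the apices. We may thus assume that $J$ is strongly almost embeddable.

Give each node of $\Gamma'$ its nearest proper $T$-ancestor in $\Gamma'$ as a parent. Two nodes of $\Gamma$ joined by a path with interior outside $\Gamma$ are adjacent in the torso. This applies to a node and its parent, and to any two parentless nodes. Make one parentless node the parent of the others. We obtain a spanning tree $F$ of $J[\Gamma']$. Each of its root paths is covered by two root paths of $T$.

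Restrict $J_0$ to the boundary nodes and the nodes of $\Gamma'$. In each disk, add the path $x_1\cdots x_t$ and a new node adjacent to all the $x_i$. Make this new node their parent. Every other original node keeps its $F$-parent, if it has one. That parent is still present, because such a node has all its neighbors in $J_0$.

At most $\kappa+1$ nodes now lack a parent. Join them to a new root, which leaves the Euler genus at most $3\kappa+2$. A root path of the resulting spanning tree consists of added nodes, at most one boundary node, and part of a root path of $F$.

Apply Lemma 3. Add $D_i$ to every bag containing $x_i$, and add the apices to all bags. A vortex node belongs to $D_i$ for an interval of indices, and the corresponding $x_i$ form a path. Its bags are therefore connected. Finally, delete all nodes outside $\Gamma'$. Each bag is covered by $O(\kappa)$ root paths of $F$ and $O(\kappa^2)$ single nodes, and each single node lies on its own root path. ∎

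For an apex-minor-free graph, apply Lemma 4 to every bag with $G'=G$. Adjacent torsos intersect in a clique, which lies in a bag of each new decomposition. Joining these bags gives a tree decomposition of $G$. A central bag completes the proof of Proposition 1. ∎

### A.4 Proof of Theorem 3

**Lemma 5.** *For every proper minor-closed class $\mathcal C$, there is a $q$ with the following property. Let $G\in\mathcal C$ be connected, and let $W$ be a set of at most $2q+2$ nodes. Then there is a set $X\supseteq W$ of at most $3q+2$ nodes such that, for every component $G'$ of $G-X$, every rooted spanning tree of $G'$ and every multiset $A$ in $G'$, some set $B'$ of at most $q$ nodes of $G'$ satisfies one of the following.*

- *(a) Every component of $G'-S(B')$ contains at most half of $A$.*
- *(b) The same holds except for components inside one set $K\subseteq V(G')$. The outside neighborhood $N_G(K)$ of this set lies in $X\cup B'$ and has at most $2q+1$ nodes.*

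*Proof.* Take the decomposition of [23]. Let $q\ge\kappa$ be at least the bound in Lemma 4. Choose a bag $\Gamma$ that is central for $W$, with torso $J$ and apices $X_0$. Put $X=X_0\cup W$.

Let $K$ be any component of $G'-\Gamma$. It is a component of $G-\Gamma-W$, and it lies in a component $\hat K$ of $G-\Gamma$. Hence
$$|N_G(K)|\le|N_G(\hat K)|+|W\cap\hat K|\le q+(q+1).$$
Also $N_G(K)\subseteq X\cup N_{G'}(K)$. If $G'$ misses $\Gamma$, then (b) holds with $K=V(G')$ and $B'=\emptyset$.

Otherwise, take the decomposition from Lemma 4. For each component $K$ of $G'-\Gamma$, the set $N_{G'}(K)$ is a clique of $J$ with at most $q$ nodes. Attach $K\cup N_{G'}(K)$ as a new leaf bag. This gives a tree decomposition of $G'$.

Consider a bag that is central for $A$. If it is an original bag, its covering root paths give (a). If it is the new bag of $K$, then $B'=N_{G'}(K)$ gives (b). ∎

**The policy.** Use two groups $W,W'$ of $2q+2$ pursuers each, and a group $X$ of $3q+2$ pursuers. We identify each group with the nodes it occupies. One controller bit, unaffected by resets, says which of the first two groups is $W$. This group stands still, so the evader is confined to a component $R$ of $G-W$.

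A *swap* exchanges the roles of $W$ and $W'$. It is allowed only if, in that same step, every node of $W$ is at infinite distance from the evader in $G-W'$. The evader's component of $G-W'$ then avoids $W$, so it lies in $R$. Thus $R$ never grows once the flags are valid.

The flags now refer to a separate pursuer that never moves. After a reset, the members of $X$ walk to random nodes and stop. Next, the beacon $o$ walks to a random node, and the workers join it. If $o\in X$, the team waits for the next reset. Otherwise it runs Algorithm 1 with $h=q$ in the component $G'$ of $G-X$ containing $o$, using the obstacle-aware features of $X$. We make three changes.

- **Line 3.** Suppose $b_0\in C$ but some component $K_0$ of $G'-S(B)$ holds more than $q+1$ anchors of $A$. There is at most one such component. Accept the trial if there is a set $Y\subseteq X\cup B$, with $b_0\in Y$ and $|Y|\le2q+2$, such that the component of $G-Y$ containing $K_0$ avoids $W$. There are boundedly many candidates $Y$. Each is tested exactly by moving $W'$ onto it and reading distances from an anchor in $K_0$. Leave $W'$ on a successful candidate.
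- **Line 4.** After posting the guards of such a trial, swap if this is allowed. After a swap, wait for the next reset.
- **Line 6.** For such a trial, also go to line 1 if $y\in K_0$.

The bound $|A|\le2q+2$ is still maintained.

**Analysis.** Say that the team *succeeds* if it captures the evader or strictly shrinks $R$. Consider the ideal execution after a reset.

With probability at least $n^{-2(3q+2)}$, the group $X$ occupies the set given by Lemma 5. The evader's component of $G-X$ is then fixed, and $o$ lands in it with probability at least $n^{-2}$. Assume that both events occur, so that $V(G')\subseteq R$. If $G'$ is a single node, the evader has been captured.

Otherwise, an acceptable trial always exists. Take any $b_0\in C$ together with $B'$ from Lemma 5, padded with copies of $o$. If a component $K_0$ as above arises, then case (b) applies and $K_0\subseteq K$. The set $Y=N_G(K)\cup\{b_0\}$ then passes the test. So each trial is accepted with probability at least $n^{-2(q+1)}$.

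A swap is a success, because $b_0\in R$ now lies in the blocking set. If a swap is attempted but not allowed, then the evader is not in $K_0$, and it cannot enter $K_0$ past the posted guards. Hence the change to line 6 never rejects a correct guess. The proof of Lemma 1 now applies in $G'$, with success in place of capture.

The ideal execution therefore succeeds with probability $n^{-O(q)}$. On the two events above, its expected duration and number of walks are $n^{O(q)}$. Choosing $c$ and $c'$ large enough, the argument of Appendix A.1 shows that the real policy succeeds in polynomial expected time from every state. Since $R$ can shrink at most $n$ times, the expected capture time is polynomial. ∎
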